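\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Strongly consistent model selection for causal time series\\ with slowly decaying memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study model selection by penalized Gaussian quasi likelihood in the class of affine causal processes. In this class, criteria of BIC and Hannan--Quinn type are known to be strongly consistent when the Lipschitz coefficients of the model decay faster than about $j^{-3/2}$. We show that, if the unobserved past is replaced by a path simulated from the fitted model, the same penalties are strongly consistent whenever the coefficients have a nonincreasing summable majorant. This covers the decay $j^{-\gamma}$ for every $\gamma>1$, and no linear or additive structure is required. The estimator in the selected model has the iterated logarithm rate and is asymptotically normal. For the usual criterion, where the past is set to zero, we prove strong consistency for arbitrary summable coefficients under an explicit condition on the penalty, and we show that this condition is sharp. When $1<\gamma<3/2$, the minimal penalty has order $n^{3-2\gamma}$, and the usual BIC can select a wrong model for all large $n$.

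\section{Introduction}
Let $(\xi_t)_{t\in\Z}$ be independent and identically distributed (iid), with mean $0$, variance $1$ and an unknown law. This paper deals with the following processes.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M_\theta,f_\theta)$: the processes $X=(X_t)_{t\in\Z}$ that solve
\begin{equation}\label{model}
X_t=f_\theta(X_{t-1},X_{t-2},\ldots)+M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t,\qquad t\in\Z .
\end{equation}
The functions $f_\theta$ and $M_\theta$ are known, and $\theta$ ranges over a compact set $\Theta\subset\R^d$. The class contains AR($\infty$), ARCH($\infty$) and TARCH($\infty$) processes, as well as models in which distant lags interact nonlinearly. Doukhan and Wintenberger \cite{DW} constructed the stationary solutions, and Bardet and Wintenberger \cite{BW} studied the quasi maximum likelihood estimator (QMLE).

We observe $X_1,\ldots,X_n$, generated with a parameter $\theta^*$, and adopt the framework of \cite{BKK,K21}:
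\begin{itemize}
\item a model is a set $m\subset\{1,\ldots,d\}$, with dimension $|m|$ and parameter space $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$, assumed nonempty;
\item the true model is $m^*=\{i:\theta^*_i\neq0\}$, and it belongs to the collection $\mathcal M$ of candidates.
\end{itemize}
One minimizes over $\mathcal M$ the sum of $-2$ times the maximal quasi log-likelihood and a penalty $|m|\kappa_n$. The procedure is strongly consistent if, almost surely (a.s.), it returns $m^*$ for all large $n$.

The quasi likelihood involves $X_0,X_{-1},\ldots$, which are usually replaced by zeros. The resulting error depends on the Lipschitz coefficient $\alpha_j$ of the model at lag $j$. To compare earlier results, take $\alpha_j=\mathcal O(j^{-\gamma})$; the standard stationarity conditions allow any $\gamma>1$.

Bardet, Kamila and Kengne \cite{BKK} proved weak consistency. For $1<\gamma<2$ their result needs $\kappa_n$ to grow faster than $n^{2-\gamma}$, and they gave numerical evidence that the BIC ($\kappa_n=\log n$) may fail. Kengne \cite[Theorem 3.1]{K21} proved strong consistency for $\log\log n\ll\kappa_n\ll n$, the range that goes back to Hannan and Quinn \cite{HQ}, under a series condition that amounts to $\gamma>3/2$. Later work addressed penalties equal to a constant times $\log\log n$ \cite{Kam,DK,K22}, covariates \cite{DK} and general contrasts \cite{K22}. The general theorem of \cite{K22} still asks for $\gamma>3/2$, or for the corresponding series condition, when it is applied to (\ref{model}). The efficiency theory of \cite{BKK2} asks for $\gamma>7/2$. The exponent $3/2$ also appears in the central limit theorem of Robinson and Zaffaroni \cite{RZ} for ARCH($\infty$) models, and these authors identified the truncation bias as the obstacle below it.

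We keep the other assumptions of \cite{K21} and obtain the following results for the whole class (\ref{model}).
\begin{itemize}
\item[(i)] We fill in the past by simulation from the fitted model. The resulting criterion is strongly consistent for all the penalties of \cite{K21}, under a condition weaker than the one used there. For nonincreasing coefficients this condition follows from summability, so no decay rate is needed.
\item[(ii)] The criterion of \cite{K21} itself is strongly consistent for any summable coefficients, provided that $\kappa_n$ also dominates $n^{-1}\big(\sum_j\alpha_j\min(j,n)\big)^2$. This contains Theorem 3.1 of \cite{K21}.
\item[(iii)] The order found in (ii) is sharp. It cannot be lowered by filling in the past with an estimated constant, or with any sequence chosen in advance.
\end{itemize}

Replacing the past by an estimated constant is the customary remedy for linear volatility models, see Baillie {\it et al.} \cite{BBM}. By (iii), it is not enough for nonlinear ones. Our construction uses the residual bootstrap, analysed through Wasserstein couplings as in Bickel and Freedman \cite{BF}. It alternates imputation and estimation, like the stochastic EM algorithm \cite{CD}, although the past is drawn here from its fitted marginal law and not from a conditional one. The dependence bounds rely on the coupling and projection method of Wu \cite{Wu}.

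Section 2 gives the assumptions and the two criteria. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

\section{Assumptions and the model selection criteria}
\subsection{Assumptions on the class $\mathcal{AC}(M_\theta,f_\theta)$}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Theta$ for its supremum over $\Theta$, $\|\cdot\|_p$ for the $L^p$ norm, and $\partial$ for differentiation in $\theta$.

Two settings are considered in \cite{BW,K21}. In the first, $f_\theta$ and $M_\theta$ are Lipschitz in the past values, and we put $\delta=1$. In the second, $f_\theta=0$ and $H_\theta=M_\theta^2$ is Lipschitz in the squared past values, and we put $\delta=2$. Set $Z_t=X_t^\delta$, $\zeta_t=\xi_t^\delta$ and $V_\theta=M_\theta^\delta$, regarded as a function of the past of $Z$. In both settings,
\begin{equation}\label{Zeq}
Z_t=f_{\theta^*}(Z_{t-1},Z_{t-2},\ldots)+V_{\theta^*}(Z_{t-1},Z_{t-2},\ldots)\,\zeta_t .
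\end{equation}
The state space is $\mathcal X=\R$ if $\delta=1$ and $\mathcal X=[0,\infty)$ if $\delta=2$. We collect the functions and their derivatives in one vector,
\[
g_\theta=(f_\theta,V_\theta,\partial f_\theta,\partial V_\theta,\partial^2f_\theta,\partial^2V_\theta).
\]
A superscript $t$, as in $g^t_\theta$ or $V_\theta^t$, means evaluation at $(Z_{t-1},Z_{t-2},\ldots)$.

\medskip
\noindent\textbf{Assumption A}: $f_\theta$ and $V_\theta$ are twice continuously differentiable in $\theta$ on $\Theta$, and there are $\alpha_j\ge0$ with $\sum_j\alpha_j<\infty$ such that
\[
\|g_\theta(z)-g_\theta(z')\|_\Theta\le\sum_{j\ge1}\alpha_j|z_j-z_j'| .
\]
Only sequences in $\mathcal X$ with $\sum_j\alpha_j|z_j|<\infty$ are used as arguments.

\medskip
\noindent\textbf{Assumption S}: $\theta^*$ is interior to $\Theta$, and $\E|\xi_0|^r<\infty$ for some $r>4$. With $p=r/\delta$, the functions $f_{\theta^*}$ and $V_{\theta^*}$ admit Lipschitz coefficients $\alpha_j^f$ and $\alpha_j^V$ such that $\sum_j\alpha_j^f+\|\zeta_0\|_p\sum_j\alpha_j^V<1$.

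\medskip
\noindent This is the condition $\theta^*\in\Theta(r)\cap\mathring\Theta$ of \cite{K21}. Under it, (\ref{Zeq}) has a unique stationary solution in $L^p$ that is a measurable function of $(\zeta_t,\zeta_{t-1},\ldots)$, see \cite{DW,BW}. The data come from this ergodic solution.

\medskip
\noindent\textbf{Assumption D}: $V_\theta(z)\ge\underline v>0$ for all $\theta$ and $z$ (the sign of $M_\theta$ is taken positive).

\medskip
\noindent\textbf{Assumption Id}: if $(f^0_\theta,V^0_\theta)=(f^0_{\theta^*},V^0_{\theta^*})$ a.s., then $\theta=\theta^*$.

\medskip
\noindent\textbf{Assumption Var}: if $v\in\R^d$ and $v'\partial f^0_{\theta^*}=v'\partial V^0_{\theta^*}=0$ a.s., then $v=0$.

\medskip
We call these five conditions the \emph{standing assumptions}. They all follow from the hypotheses of \cite[Theorem 3.1]{K21}, with $\alpha_j$ equal to the sum of the coefficients in the assumption $\mathrm K_2(\Theta)$ of that paper. Define
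\[
\rho_t=\sum_{j\ge t}\alpha_j,\qquad \sigma_t=\Big(\sum_{j\ge t}\alpha_j^2\Big)^{1/2},\qquad R_n=\sum_{t=1}^n\rho_t=\sum_{j\ge1}\alpha_j\min(j,n).
\]
The remaining hypothesis of \cite{K21}, which we do not make, is
\begin{equation}\label{K}
\sum_{t\ge3}\frac{\rho_t}{\sqrt{t\log\log t}}<\infty .
\end{equation}
For the criterion with a simulated past, the $\ell^1$ tail is replaced by the $\ell^2$ tail.

\medskip
\noindent\textbf{Assumption K$^*$}: $\displaystyle\sum_{t\ge3}\frac{\sigma_t}{\sqrt{t\log\log t}}<\infty$.

\medskip
\noindent Assumption K$^*$ holds in each of the following cases.
\begin{enumerate}
\item Condition (\ref{K}) holds. Indeed $\sigma_t\le\rho_t$.
\item The sequence $(\alpha_j)$ in Assumption A is nonincreasing. For $2^l\le t<2^{l+1}$ we then have $\sigma_t\le\sum_{i\ge l}2^{i/2}\alpha_{2^i}$, which gives the classical inequality of Stechkin:
\begin{equation}\label{stechkin}
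\sum_{t\ge1}\frac{\sigma_t}{\sqrt t}\le\sum_{l\ge0}2^{l/2}\sum_{i\ge l}2^{i/2}\alpha_{2^i}\le4\sum_{i\ge0}2^i\alpha_{2^i}\le8\sum_{j\ge1}\alpha_j<\infty .
\end{equation}
\end{enumerate}
Any summable majorant can serve as $(\alpha_j)$. The second case therefore covers coefficients that are $\mathcal O(j^{-\gamma})$, or even $\mathcal O(j^{-1}(\log j)^{-\gamma})$, with $\gamma>1$.

\subsection{The model selection criteria}
A \emph{presample} is a sequence $u=(u_0,u_{-1},\ldots)$ in $\mathcal X$ that stands in for the true past $Z^-=(Z_0,Z_{-1},\ldots)$. For $t\ge1$, put
\[
g^{t,u}_\theta=g_\theta(Z_{t-1},\ldots,Z_1,u_0,u_{-1},\ldots),\qquad A_t(u)=\sum_{i\ge0}\alpha_{t+i}|u_{-i}| .
\]
With $H=V^{2/\delta}$, define the Gaussian contrast and the criterion by
\[
Q^u_n(\theta)=\sum_{t=1}^nq_t^u(\theta),\qquad q^u_t(\theta)=\frac{(X_t-f_\theta^{t,u})^2}{H_\theta^{t,u}}+\log H_\theta^{t,u},\qquad
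\mathcal C_n^u(m)=\min_{\Theta(m)}Q_n^u+|m|\kappa_n .
\]
Minimizers are chosen measurably. The choice $u=0$ gives the QMLE $\widehat\theta(m)$ and the selected model $\widehat m$ of \cite{BKK,K21}. The choice $u=Z^-$ is not computable and serves as a benchmark. For it we write $q_t$, $Q_n$, $\mathcal C_n$, and $\theta^\circ(m)$ for the minimizer of $Q_n$ over $\Theta(m)$.

We now construct presamples $U^0,U^1,\ldots$, with one update each time the sample size doubles. Fix integers $J_k\ge1$ such that $2^{k/2}\rho_{J_k}\to0$, and let $N_k=k^2J_k$. Start from $U^0=0$. Stage $k\ge1$ consists of three steps.
\begin{enumerate}
\item \emph{Fit.} Let $\vartheta_k$ minimize $Q_{2^k}^{U^{k-1}}$ over $\Theta$. Let $\mu_k$ be the empirical law of the residuals
\[
\big(Z_t-f_{\vartheta_k}^{t,U^{k-1}}\big)\big/V_{\vartheta_k}^{t,U^{k-1}},\qquad 1\le t\le2^k .
\]
\item \emph{Simulate.} Using new random numbers, draw iid variables $\zeta_s'$ from $\mu_k$. Let $Y^k=(Y_0,Y_{-1},\ldots)$ be given, with $\vartheta=\vartheta_k$ and $N=N_k$, by
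\begin{equation}\label{sim}
Y_s=0\quad(s\le-N),\qquad Y_s=f_\vartheta(Y_{s-1},\ldots)+V_\vartheta(Y_{s-1},\ldots)\,\zeta'_s\quad(-N<s\le0).
\end{equation}
\item \emph{Discard an explosive path.} Set $U^k=Y^k$ if
\begin{equation}\label{test}
\sum_{t=1}^{2^{k+1}}\big(A_t(Y^k)-\sqrt{\rho_t}\big)_+^2\le k^4,
\end{equation}
and $U^k=0$ otherwise.
\end{enumerate}
For $2^k<n\le2^{k+1}$, write $\widetilde Q_n=Q_n^{U^k}$ and $\widetilde{\mathcal C}_n=\mathcal C_n^{U^k}$, and define
\[
\widetilde\theta(m)=\underset{\theta\in\Theta(m)}{\operatorname{argmin}}\ \widetilde Q_n(\theta),\qquad
\widetilde m=\underset{m\in\mathcal M}{\operatorname{argmin}}\ \widetilde{\mathcal C}_n(m).
\]
All candidate models share the same presample, which has finitely many nonzero terms. The construction uses $(\alpha_j)$, a feature of the known family $(g_\theta)$. It uses neither $\theta^*$ nor the law of $\xi_0$. Probabilities refer jointly to the data and to the random numbers.

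\section{Asymptotic results}
Let $F=\E[\partial^2q_0(\theta^*)]$ and $\Gamma=\E[\partial q_0(\theta^*)\partial q_0(\theta^*)']$. Both are finite and $F$ is positive definite (see Section 5). Let $\Lambda$ be the largest eigenvalue of $F^{-1}\Gamma$; for Gaussian noise, $\Lambda=2$. The penalty, which may be random, will satisfy
\begin{equation}\label{pen}
\frac{\kappa_n}{n}\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\kappa_n}{\log\log n}>\Lambda\qquad a.s.
\end{equation}
This includes the BIC and every penalty allowed in \cite[Theorem 3.1]{K21}. Our first result says that, at the scale of the iterated logarithm, the simulated past can be used in place of the true one.

\begin{Prop}\label{prop}
Suppose that the standing assumptions and K$^*$ hold. Then
\begin{equation}\label{score}
\partial\widetilde Q_n(\theta^*)-\partial Q_n(\theta^*)=o\big(\sqrt{n\log\log n}\big)\quad a.s.,
\end{equation}
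and for every $m\supseteq m^*$, almost surely,
\begin{equation}\label{equiv}
\widetilde\theta(m)-\theta^\circ(m)=o\Big(\sqrt{\frac{\log\log n}{n}}\Big),\qquad
\widetilde{\mathcal C}_n(m)-\widetilde{\mathcal C}_n(m^*)=\mathcal C_n(m)-\mathcal C_n(m^*)+o(\log\log n).
\end{equation}
If $\sum_t\sigma_t/\sqrt t<\infty$, the left side of (\ref{score}) is also $o_P(\sqrt n)$.
\end{Prop}

\noindent The main theorem follows from it.

\begin{Theo}\label{main}
Suppose that the standing assumptions and K$^*$ hold; the latter is automatic when $(\alpha_j)$ is nonincreasing. If $\kappa_n$ satisfies (\ref{pen}), then
\[
\widetilde m\xrightarrow[n\to\infty]{a.s.}m^* .
\]
\end{Theo}

\noindent For the usual criterion, no condition beyond summability is put on $(\alpha_j)$, but the memory enters the penalty.

\begin{Theo}\label{zero}
Suppose that the standing assumptions hold. If $\kappa_n$ satisfies (\ref{pen}) and
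\begin{equation}\label{pen2}
\frac{R_n^2}{n\kappa_n}\to0\quad a.s.,
\end{equation}
then $\widehat m\to m^*$ a.s., and $\widehat\theta(\widehat m)-\theta^*=\mathcal O\big(\sqrt{\log\log n/n}+R_n/n\big)$ a.s.
\end{Theo}

\noindent The next result shows that the order $R_n^2/n$ cannot be improved, and that simpler presamples do not give Theorem \ref{main}.

\begin{Prop}\label{sharp}
Let $(\alpha_j)$ be any nonincreasing summable sequence with $R_n^2/(n\log\log n)\to\infty$. Let $\phi(x)=\min(|x|,1)$ and $\xi_0\sim\mathcal N(0,1)$, and consider
\begin{equation}\label{example}
X_t=\theta_1\xi_t+\theta_2+c\sum_{j\ge2}\alpha_j\,\phi(X_{t-j+1}-X_{t-j}),\qquad\Theta=[1/2,3]\times[-1,1],
\end{equation}
with $\mathcal M=\{\{1\},\{1,2\}\}$ and $\theta^*\in\{(1,0),(2,0)\}$, so that $m^*=\{1\}$. For $c>0$ small enough, the standing assumptions hold with this sequence $(\alpha_j)$, and the criterion $\mathcal C_n^{u^n}$ behaves as follows.
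\begin{enumerate}
\item Suppose that each $u^n$ is a constant sequence, whose value may depend on $n$ and on the data. There is $\tau>0$ such that, if $\limsup n\kappa_n/R_n^2<\tau$, then a.s. the wrong model is selected for all large $n$.
\item Suppose that the $u^n$ are arbitrary nonrandom presamples and $\kappa_n=o(R_n^2/n)$. Then, for at least one of the two values of $\theta^*$, a.s. the wrong model is selected infinitely often.
\end{enumerate}
\end{Prop}

\begin{rem}\rm
\begin{enumerate}
\item Under (\ref{K}), Kronecker's lemma gives $R_n=o(\sqrt{n\log\log n})$, so (\ref{pen}) implies (\ref{pen2}). Hence Theorem \ref{zero} contains \cite[Theorem 3.1]{K21}. Since $R_n=o(n)$ in all cases, penalties satisfying both conditions always exist.
\item Let $\alpha_j=\mathcal O(j^{-\gamma})$. Theorem \ref{zero} extends the result of \cite{K21} unchanged to $\gamma=3/2$. For $1<\gamma<3/2$ it gives strong consistency when $n^{3-2\gamma}\ll\kappa_n\ll n$, whereas \cite{BKK} needs $\kappa_n\gg n^{2-\gamma}$ for weak consistency. In the model (\ref{example}) with $\alpha_j=j^{-\gamma}$ and such a $\gamma$, the usual BIC is eventually always wrong, and the BIC with a simulated past is eventually always right.
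\item The preprint version of \cite{BKK} states, in its Section 3.2, that the usual QMLE is asymptotically normal for every $\gamma>1$. This fails for (\ref{example}) when $\gamma<3/2$. By (\ref{ybar}) below, the error on $\theta_2$ has exact order $R_n/n$. The same holds for $\theta_2^*\ne0$, which only translates the data.
\end{enumerate}
\end{rem}

\noindent We end with estimation after selection. Let $\Pi_m$ be the $d\times d$ matrix whose $m\times m$ block is the inverse of $(F_{ij})_{i,j\in m}$ and whose other entries are zero.

\begin{cor}\label{coro}
Under the assumptions of Theorem \ref{main},
\[
\widetilde\theta(\widetilde m)-\theta^*=\mathcal O\Big(\sqrt{\frac{\log\log n}{n}}\Big)\quad a.s.
\]
If moreover $\sum_t\sigma_t/\sqrt t<\infty$, and in particular if $(\alpha_j)$ is nonincreasing, then $\sqrt n\big(\widetilde\theta(\widetilde m)-\theta^*\big)$ converges in law to $\mathcal N(0,\Pi_{m^*}\Gamma\Pi_{m^*})$.
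\end{cor}

\section{Concluding remarks}
The restriction $\gamma>3/2$ comes from the way the quasi likelihood is initialized. With zeros, the error at time $t$ is of order $\rho_t$. A presample with the correct law leaves only a fluctuation governed by $\sigma_t$. Estimating that law adds $\rho_t$ times the estimation error. Since $\rho_t\to0$, each stage of the construction contracts the error inherited from the previous one, however slowly $\rho_t$ decays.

The criterion of Theorem \ref{main} is randomized. For $\alpha_j=\mathcal O(j^{-\gamma})$, the simulation length can be taken polynomial in $n$, but the exponent grows as $\gamma\downarrow1$. We have not studied its behaviour in finite samples. Assumption K$^*$ can fail for lacunary coefficients. These are covered by Theorem \ref{zero}, and we do not claim that K$^*$ is the weakest condition for Theorem \ref{main}. We have also made no attempt to optimize the constant $\Lambda$, or to relax the moment and identifiability conditions of \cite{K21}.

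\section{Proofs of the main results}
The standing assumptions are in force. The letter $C$ denotes nonrandom constants that depend only on the family $(g_\theta)$, the constants in the assumptions, $\theta^*$ and the law of $\xi_0$. We use four classical results.
\begin{itemize}
\item[(T1)] For a stationary ergodic sequence of random continuous functions on a compact set, with integrable supremum norm, the averages converge uniformly a.s. to the mean \cite{Rao}.
\item[(T2)] Let $\Sigma_n$ be the partial sums of stationary ergodic real martingale differences with variance $s^2<\infty$. Then $\limsup\Sigma_n/\sqrt{2n\log\log n}=s$ a.s. \cite{Stout}, and $\Sigma_n/\sqrt n$ converges in law to $\mathcal N(0,s^2)$ \cite{Bil}.
\item[(T3)] For real martingale differences $x_t$ and $1\le\beta\le2$, $\E|\sum_tx_t|^\beta\le2\sum_t\E|x_t|^\beta$ \cite{vBE}.
\item[(T4)] Let $\Sigma_n$ be the partial sums of centered iid variables in a separable Banach space, with square integrable norm. If $\Sigma_n/\sqrt{n\log\log n}$ is bounded in probability, then it is bounded a.s. (\cite{Kue}; see also \cite[Chapter 8]{LT}).
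\end{itemize}

Put
\[
G_t=1+\|g_\theta(0)\|_\Theta+\sum_{j\ge1}\alpha_j|Z_{t-j}|,\qquad W_t=(1+\xi_t^2)\,G_t^{2/\delta}.
\]
Both sequences are stationary and ergodic, $\|g_\theta^t\|_\Theta\le G_t$, and $G_t\in L^p$ is independent of $\xi_t$. Hence $W_t\in L^{r/2}\subset L^2$. For $t\ge K$, the variable $A_t(Z^-)$ is at most $\sum_{j\ge K}\alpha_j|Z_{t-j}|$. This majorant is stationary, is independent of $\zeta_t$, and has $L^p$ norm at most $C\rho_K$. Applying the ergodic theorem and then letting $K\to\infty$, we get
\begin{equation}\label{truepast}
\frac1n\sum_{t=1}^n\Big(A_t(Z^-)^{4/\delta}+(1+|\zeta_t|)^2A_t(Z^-)^2\Big)\to0\quad a.s.
\end{equation}

Fix $\varepsilon>0$ so small that the closed ball of radius $2\varepsilon$ around $\theta^*$ lies in $\Theta$ and
\[
\lambda:=\sum_{j\ge1}a_j<1,\qquad\text{where }a_j=\alpha_j^f+\varepsilon\alpha_j+(\|\zeta_0\|_p+\varepsilon)(\alpha_j^V+\varepsilon\alpha_j).
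\]
Let $B$ be the closed ball of radius $\varepsilon$ around $\theta^*$, and let $\mu^*$ be the law of $\zeta_0$. We call a pair $(\vartheta,\mu)$ \emph{stable} if $\vartheta\in B$ and $\mu$ is a law on $\mathcal X$ with $\int x^2d\mu\le(\|\zeta_0\|_p+\varepsilon)^2$.

Write $\Phi_\vartheta(z,x)=f_\vartheta(z)+V_\vartheta(z)x$. For $\vartheta\in B$, integrating the first derivatives along $[\theta^*,\vartheta]$ shows that $f_\vartheta$ and $V_\vartheta$ have Lipschitz coefficients $\alpha_j^f+\varepsilon\alpha_j$ and $\alpha_j^V+\varepsilon\alpha_j$. So, if $(\vartheta,\mu)$ is stable and $\zeta\sim\mu$ is independent of the random sequences $(z,z')$, then
\begin{equation}\label{contr}
\|\Phi_\vartheta(z,\zeta)-\Phi_\vartheta(z',\zeta)\|_\nu\le\sum_{j\ge1}a_j\|z_j-z_j'\|_\nu,\qquad\nu=1,2 .
\end{equation}
For the pair $(\theta^*,\mu^*)$ this also holds with $\nu=p$.

\begin{lem}\label{lemvar}
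\begin{enumerate}
\item Let $Y$ be either $Z^-$ or the sequence (\ref{sim}) with $\zeta'_s\sim\mu$, for a nonrandom stable pair $(\vartheta,\mu)$ and any $N$. Then $\sup_s\|Y_s\|_2\le C$. If a vector valued function $h$ satisfies $\|h(u)-h(u')\|\le A_t(u-u')$, then $\|h(Y)-\E h(Y)\|_2\le C\sigma_t$.
\item With $\beta=\min(p/2,2)>1$, we have $\E\big|\sum_{t=1}^n(Z_t^2-\E Z_0^2)\big|\le Cn^{1/\beta}$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
1. For the sequence (\ref{sim}), (\ref{contr}) with $z'=0$ gives $\|Y_s\|_2\le C+\lambda\sup_{i<s}\|Y_i\|_2$, so $\|Y_s\|_2\le C/(1-\lambda)$. For $Z^-$ the bound follows from stationarity.

Define $\pi_0=1$ and $\pi_l=\sum_{j=1}^la_j\pi_{l-j}$, so that $\sum_l\pi_l=(1-\lambda)^{-1}$. Let $Y^{(s)}$ be the sequence obtained when the innovation at time $s$ is replaced by an independent copy. It agrees with $Y$ before time $s$, and $\|Y_s-Y_s^{(s)}\|_2\le C$. By (\ref{contr}) and induction,
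\begin{equation}\label{dep}
\|Y_{s+l}-Y^{(s)}_{s+l}\|_2\le C\pi_l .
\end{equation}
Let $\mathcal F_s$ be generated by the innovations up to time $s$, and let $\mathcal P_s=\E(\cdot|\mathcal F_s)-\E(\cdot|\mathcal F_{s-1})$. Then $h(Y)-\E h(Y)=\sum_{s\le0}\mathcal P_sh(Y)$ is an orthogonal sum, and $\mathcal P_sh(Y)=\E(h(Y)-h(Y^{(s)})|\mathcal F_s)$. By (\ref{dep}) and Young's convolution inequality,
\[
\|h(Y)-\E h(Y)\|_2^2\le C\sum_{l\ge0}\Big(\sum_{i=0}^l\alpha_{t+i}\pi_{l-i}\Big)^2\le C\sigma_t^2 .
\]

2. For the process $Z$, (\ref{dep}) holds in $L^p$ at all times, by the same proof. Hence
\[
\|\mathcal P_{t-l}Z_t^2\|_\beta\le\|Z_t^2-(Z_t^{(t-l)})^2\|_{p/2}\le C\pi_l .
\]
For fixed $l$, these projections are martingale differences in $t$. So (T3) gives $\|\sum_{t\le n}\mathcal P_{t-l}Z_t^2\|_\beta\le Cn^{1/\beta}\pi_l$, and it remains to sum over $l\ge0$. \qed

Let $\zeta_t^u(\theta)=(Z_t-f_\theta^{t,u})/V_\theta^{t,u}$ denote the residuals. From (\ref{Zeq}) and Assumption D,
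\begin{equation}\label{resid}
|\zeta_t^u(\theta)-\zeta_t|\le C(1+|\zeta_t|)\big(|f_\theta^{t,u}-f^t_{\theta^*}|+|V_\theta^{t,u}-V^t_{\theta^*}|\big).
\end{equation}
Differentiating the contrast gives
\begin{equation}\label{dq}
\partial q_t^u(\theta)=\frac2\delta\big(1-\zeta_t^u(\theta)^{2/\delta}\big)\frac{\partial V_\theta^{t,u}}{V_\theta^{t,u}}-2\zeta_t^u(\theta)\frac{\partial f_\theta^{t,u}}{V_\theta^{t,u}} .
\end{equation}
In particular $S_n:=\partial Q_n(\theta^*)$ is a martingale with stationary ergodic increments. They are bounded by $C(1+\xi_t^2)G_t\in L^2$, so $\Gamma$ is finite.

\begin{lem}\label{lemscore}
For any presample $u$, let $D_t=\|g^{t,u}_{\theta^*}-g^t_{\theta^*}\|$. Then
\[
\|\partial q_t^u(\theta^*)-\partial q_t(\theta^*)\|\le C(1+\xi_t^2)(G_t+D_t)^{2/\delta}D_t\le CW_t(D_t+D_t^3).
\]
\end{lem}

\noindent\textbf{Proof.}
At $\theta^*$, the two ratios in (\ref{dq}) are bounded by $C(G_t+D_t)$. They differ from their values for the true past by at most $CG_tD_t$. By (\ref{resid}), $|\zeta_t^u(\theta^*)-\zeta_t|\le C(1+|\zeta_t|)D_t$. When $\delta=1$ this also yields $|\zeta_t^u(\theta^*)^2-\zeta_t^2|\le C(1+\xi_t^2)(1+D_t)D_t$. Insert these bounds in (\ref{dq}) and use $G_t\ge1$. \qed

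The next lemma reduces model selection to a bound on the score at $\theta^*$. It requires no decay rate.

\begin{lem}\label{lemquad}
Let $u^n$ be presamples, possibly random, with $n^{-1}\sum_{t\le n}A_t(u^n)^{4/\delta}\to0$ a.s. Let $\theta_n(m)$ minimize $Q_n^{u^n}$ over $\Theta(m)$, and put $T_n=\partial Q_n^{u^n}(\theta^*)$.
\begin{enumerate}
\item For every $m$ with $m^*\subseteq m\subseteq\{1,\ldots,d\}$, almost surely, $\theta_n(m)\to\theta^*$ and
\[
\theta_n(m)-\theta^*=-\frac{\Pi_mT_n}n+o\Big(\frac{\|T_n\|}n\Big),\qquad
Q_n^{u^n}(\theta^*)-Q_n^{u^n}(\theta_n(m))=\frac{T_n'\Pi_mT_n}{2n}+o\Big(\frac{\|T_n\|^2}n\Big).
\]
\item If (\ref{pen}) holds and $T_n-S_n=o(\sqrt{n\kappa_n})$ a.s., then a.s. $m^*$ is the only minimizer of $\mathcal C_n^{u^n}$ for all large $n$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Write $u=u^n$, $\Delta_t=A_t(u)+A_t(Z^-)$ and $\overline G_t=G_t+\Delta_t$. Then $\|g_\theta^{t,u}-g^t_\theta\|_\Theta\le\Delta_t$ and $\|g_\theta^{t,u}\|_\Theta\le\overline G_t$. By (\ref{truepast}), $n^{-1}\sum_{t\le n}\Delta_t^{4/\delta}\to0$ a.s. We first check that
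\begin{equation}\label{env}
\sup_\Theta|q_t^u|+\sup_B\|\partial^2q_t^u\|\le C\big(X_t^4+\overline G_t^{4/\delta}\big).
\end{equation}
The bound on $q_t^u$ follows from Assumption D. If $\delta=1$, the entries of $\partial^2q_t^u$ are polynomials of degree at most four in $X_t$ and the coordinates of $g_\theta^{t,u}$, with coefficients that are constant multiples of powers of $1/V$. This gives (\ref{env}). If $\delta=2$, then with $V=V_\theta^{t,u}$,
\[
\partial^2q_t^u=\Big(\frac1V-\frac{X_t^2}{V^2}\Big)\partial^2V+\Big(\frac{2X_t^2}{V^3}-\frac1{V^2}\Big)\partial V\partial V' .
\]
For $\theta\in B$ and $0\le s\le\varepsilon$, Taylor's formula in the direction of $-\partial V$ gives $0\le V-s\|\partial V\|+s^2\overline G_t/2$. Taking $s=\varepsilon(V/\overline G_t)^{1/2}$ yields Glaeser's inequality $\|\partial V\|^2\le CV\overline G_t$. Thus $\|\partial^2q_t^u\|\le C(1+X_t^2)\overline G_t$, and (\ref{env}) follows. The same bound holds for $q_t$, with $G_t$ in place of $\overline G_t$.

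Both $q_t^u$ and $\partial^2q^u_t$ are continuous functions of $(X_t,g_\theta^{t,u})$ on $\{V\ge\underline v\}$. Let $K\ge1$ and $0<s<1$. Using uniform continuity when $|X_t|+G_t\le K$ and $\Delta_t\le s$, and (\ref{env}) otherwise, we get
\[
\sup_\Theta|q_t^u-q_t|+\sup_B\|\partial^2q_t^u-\partial^2q_t\|\le\omega_K(s)+C\big(X_t^4+G_t^{4/\delta}\big)\ind_{\{|X_t|+G_t>K\}}+C_{K,s}\Delta_t^{4/\delta},
\]
where $\omega_K(s)\to0$ as $s\to0$. Average over $t\le n$, and let $n\to\infty$, $s\to0$ and $K\to\infty$ in this order. Together with (T1), this shows that a.s.
\begin{equation}\label{ulln}
n^{-1}Q_n^{u^n}\to\E q_0\ \text{ uniformly on }\Theta,\qquad n^{-1}\partial^2Q_n^{u^n}\to\E\partial^2q_0\ \text{ uniformly on }B,
\end{equation}
and both limits are continuous. Conditioning on the past gives
\[
\E q_0(\theta)-\E q_0(\theta^*)=\E\Big[\frac{(f^0_\theta-f^0_{\theta^*})^2}{H^0_\theta}+\frac{H^0_{\theta^*}}{H^0_\theta}-1-\log\frac{H^0_{\theta^*}}{H^0_\theta}\Big],
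\]
\[
F=\E\Big[\frac{2\,\partial f^0_{\theta^*}(\partial f^0_{\theta^*})'+4\delta^{-2}\,\partial V^0_{\theta^*}(\partial V^0_{\theta^*})'}{(V^0_{\theta^*})^2}\Big].
\]
By Id, $\theta^*$ is the only minimizer of $\E q_0$. By Var, $F$ is positive definite.

1. By (\ref{ulln}) and compactness, $\theta_n(m)\to\theta^*$. So for large $n$ the partial derivatives indexed by $m$ vanish at $\theta_n(m)$. The Hessian equals $n(F+o(1))$ uniformly on the segment $[\theta^*,\theta_n(m)]$. Taylor's formula, applied to the gradient and then to the contrast, gives the two expansions.

2. If $m\not\supseteq m^*$, the compact set $\Theta(m)$ does not contain $\theta^*$. By (\ref{ulln}) and $\kappa_n=o(n)$, the quantity $n^{-1}(\mathcal C_n^{u^n}(m)-\mathcal C_n^{u^n}(m^*))$ has a positive limit.

Now let $m\supsetneq m^*$. Applying (T2) to $v'F^{-1/2}S_n$, for $v$ in finer and finer finite nets of the unit sphere, gives
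\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{S_n'F^{-1}S_n}{2n\log\log n}\le\Lambda\quad a.s.
\end{equation}
Hence $\limsup T_n'F^{-1}T_n/(2n\kappa_n)<1$. Also $x'\Pi_mx\le x'F^{-1}x$, because $x'\Pi_mx$ is the maximum of $2v'x-v'Fv$ over the vectors $v$ supported by $m$. Since $\theta^*\in\Theta(m^*)$, part 1 gives, for large $n$,
\[
\mathcal C_n^{u^n}(m^*)-\mathcal C_n^{u^n}(m)\le(1+o(1))\frac{T_n'F^{-1}T_n}{2n}-\kappa_n<0 .
\]
As $\mathcal M$ is finite, the lemma is proved. \qed

We shall compare the true and the simulated past with the same nonrandom functions
\[
\bar g_t(z)=\E\,g_{\theta^*}(z,Z^-),\qquad z\in\mathcal X^{t-1},
\]
whose first two components are denoted by $\bar f_t$ and $\bar V_t$. The observations depend on $Z^-$, so Lemma \ref{lemvar} does not apply directly to the true past. The next lemma handles this dependence.

\begin{lem}\label{lemtrue}
Let $\eta_t=\|g^t_{\theta^*}-\bar g_t(Z_{t-1},\ldots,Z_1)\|$. For $\nu=1,2$ and all $n$,
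\[
\sum_{t=1}^n\|\eta_t\|_2^\nu\le C\sum_{t=1}^n\sigma_t^\nu .
\]
\end{lem}

\noindent\textbf{Proof.}
For $t\ge1$, define recursively
\[
\bar Z_t=\bar f_t(\bar{\mathbf Z}_t)+\bar V_t(\bar{\mathbf Z}_t)\zeta_t,\qquad\text{where }\bar{\mathbf Z}_t=(\bar Z_{t-1},\ldots,\bar Z_1).
\]
These variables lie in $\mathcal X$ and are square integrable. They are functions of $\zeta_1,\zeta_2,\ldots$, so they are independent of $Z^-$. Conditioning on $\bar{\mathbf Z}_t$ and applying Lemma \ref{lemvar}, we obtain
\begin{equation}\label{frozen}
\|g_{\theta^*}(\bar{\mathbf Z}_t,Z^-)-\bar g_t(\bar{\mathbf Z}_t)\|_2\le C\sigma_t .
\end{equation}
Let $v_t=\|Z_t-\bar Z_t\|_2$. Compare both $Z_t$ and $\bar Z_t$ with $\Phi_{\theta^*}((\bar{\mathbf Z}_t,Z^-),\zeta_t)$. By (\ref{contr}), (\ref{frozen}) and the independence of $\zeta_t$ from the past,
\[
v_t\le\sum_{j<t}a_jv_{t-j}+C\sigma_t .
\]
Taking $\ell^\nu$ norms over $\{1,\ldots,n\}$, Young's inequality gives
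\[
(1-\lambda)\Big(\sum_{t\le n}v_t^\nu\Big)^{1/\nu}\le C\Big(\sum_{t\le n}\sigma_t^\nu\Big)^{1/\nu}.
\]
The function $\bar g_t$ has Lipschitz coefficients $\alpha_1,\ldots,\alpha_{t-1}$. Therefore (\ref{frozen}) yields $\|\eta_t\|_2\le2\sum_{j<t}\alpha_jv_{t-j}+C\sigma_t$, and a second use of Young's inequality finishes the proof. \qed

Let $\mathcal W$ be the Wasserstein distance of order one on $\R$. It is the minimal mean absolute difference over all couplings, and it equals the $L^1$ distance between the distribution functions.

\begin{lem}\label{lemsim}
Let $(\vartheta,\mu)$ be a nonrandom stable pair and $e=\|\vartheta-\theta^*\|+\mathcal W(\mu,\mu^*)$. Let $Y$ be given by (\ref{sim}) with $\zeta_s'\sim\mu$ and $N=LJ$, for integers $L,J\ge1$. Then, for all $t\ge1$ and $z\in\mathcal X^{t-1}$,
\[
\|\E\,g_{\theta^*}(z,Y)-\bar g_t(z)\|\le C(\rho_te+\lambda^L+\rho_J).
\]
\end{lem}

\noindent\textbf{Proof.}
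Take iid pairs $(\zeta_s',\zeta_s^*)_{s\le0}$ with marginals $\mu,\mu^*$ and $\E|\zeta_s'-\zeta^*_s|=\mathcal W(\mu,\mu^*)$. Let $Z^*$ be the stationary solution of (\ref{Zeq}) driven by $(\zeta_s^*)$, and put $v_s=\E|Y_s-Z_s^*|$. By Lemma \ref{lemvar}, $v_s$ is bounded by a constant $C_0$.

Let $-N<s\le0$. We pass from $Y_s=\Phi_\vartheta((Y_{s-j})_{j\ge1},\zeta'_s)$ to $Z_s^*$ in three moves, measured in $L^1$. Replacing the first $J$ lags of $Y$ by those of $Z^*$ costs at most $\sum_{j\le J}a_jv_{s-j}$, by (\ref{contr}). Replacing the other lags costs at most $C\rho_J$, by Assumption A. Replacing $(\vartheta,\zeta_s')$ by $(\theta^*,\zeta^*_s)$ costs at most
\[
\E G_0\,\big[(1+\E|\zeta_s'|)\|\vartheta-\theta^*\|+\mathcal W(\mu,\mu^*)\big]\le Ce .
\]
Thus $v_s\le\lambda\max_{1\le j\le J}v_{s-j}+C_1(e+\rho_J)$. By induction on $l=1,\ldots,L$,
\[
v_s\le C_0\lambda^l+\frac{C_1(e+\rho_J)}{1-\lambda}\qquad\text{for }-N+(l-1)J<s\le0 .
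\]
For $l=L$ this covers $-J<s\le0$. The quantity to be bounded is at most
\[
\sum_{i\ge0}\alpha_{t+i}v_{-i}\le C\rho_t(\lambda^L+e+\rho_J)+C_0\rho_{t+J},
\]
and the lemma follows. \qed

\paragraph{Proof of Proposition \ref{prop}}
Let $\ell_k=\sqrt{2^k\log(k+1)}$, which has the order of $\sqrt{n\log\log n}$ for $2^k<n\le2^{k+1}$. Since $(\sigma_t)$ is nonincreasing, K$^*$ implies $\sigma_t^2=\mathcal O(t^{-1}\log\log t)$. This gives the first of the following bounds, and the second comes from K$^*$ by exchanging the two sums:
\begin{equation}\label{sig}
\sum_{t\le2^{k+1}}\sigma_t^2\le Ck^2,\qquad\sum_{k\ge1}\frac1{\ell_k}\sum_{t\le2^{k+1}}\sigma_t<\infty .
\end{equation}
Let $\mathcal G_k$ be generated by $(\xi_t)_{t\in\Z}$ and the random numbers of the stages before $k$. The event $\Omega_k=\{(\vartheta_k,\mu_k)\text{ is stable}\}$ belongs to $\mathcal G_k$. On $\Omega_k$, Lemmas \ref{lemvar} and \ref{lemsim} apply to $Y^k$ conditionally on $\mathcal G_k$. Set
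\[
e_k=\|\vartheta_k-\theta^*\|+\mathcal W(\mu_k,\mu^*),\qquad D_{k,t}=\|g_{\theta^*}^{t,U^k}-g_{\theta^*}^t\|,\qquad\mathcal D_k=\sum_{t\le2^{k+1}}W_t(D_{k,t}+D_{k,t}^3).
\]
By Lemma \ref{lemscore},
\begin{equation}\label{red}
\|\partial\widetilde Q_n(\theta^*)-S_n\|\le C\mathcal D_k\qquad\text{for }2^k<n\le2^{k+1}.
\end{equation}
We shall bound $\mathcal D_k$ in terms of $e_k$, and then $e_{k+1}$ in terms of $\mathcal D_k$.

\medskip
1. \emph{Almost surely, $\Omega_k$ occurs and $U^k=Y^k$ for all large $k$.}
Whether or not $Y^k$ is discarded,
\[
A_t(U^k)\le\sqrt{\rho_t}+x_{k,t},\qquad\text{with }x_{k,t}\ge0\text{ and }\sum_{t\le2^{k+1}}x_{k,t}^2\le k^4 .
\]
So Lemma \ref{lemquad} applies to the presamples defining $\widetilde Q_n$. Taking $m=\{1,\ldots,d\}$ gives $\vartheta_k\to\theta^*$ a.s.

Let $n=2^{k+1}$ and $\Delta_{k,t}=A_t(U^k)+A_t(Z^-)\ge D_{k,t}$. Denote by $\zeta_{k,t}$, $t\le n$, the residuals that define $\mu_{k+1}$. Once $\vartheta_{k+1}\in B$, (\ref{resid}) and the mean value theorem give
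\begin{equation}\label{resk}
|\zeta_{k,t}-\zeta_t|\le C(1+|\zeta_t|)\Big(\|\vartheta_{k+1}-\theta^*\|(G_t+\Delta_{k,t})+D_{k,t}\Big).
\end{equation}
Almost surely,
\begin{equation}\label{aver}
\limsup_{k}\frac1n\sum_{t\le n}(1+|\zeta_t|)^2G_t^2\le C,\qquad\frac1n\sum_{t\le n}(1+|\zeta_t|)^2\Delta_{k,t}^2\to0 .
\end{equation}
The first statement is the ergodic theorem. In the second, the part $A_t(Z^-)$ is covered by (\ref{truepast}), and the part $\sqrt{\rho_t}$ by the ergodic theorem and $\rho_t\to0$. The part $x_{k,t}$ contributes at most $Ck^4n^{-1}\max_{t\le n}(1+|\zeta_t|)^2$. This tends to zero, because $\max_{t\le n}|\zeta_t|=o(n^{1/p})$ by the Borel--Cantelli lemma, and $p>2$.

By (\ref{resk}) and (\ref{aver}), $n^{-1}\sum_{t\le n}(\zeta_{k,t}-\zeta_t)^2\to0$. Therefore $\int x^2d\mu_k\to\E\zeta_0^2\le\|\zeta_0\|_p^2$, and $\Omega_k$ occurs for all large $k$.

On $\Omega_k$, Lemma \ref{lemvar} shows that $A_t(Y^k)$ has conditional mean at most $C\rho_t$ and conditional variance at most $C\sigma_t^2$. Moreover $C\rho_t\le\sqrt{\rho_t}$ for all but finitely many $t$. By (\ref{sig}), the left side of (\ref{test}) has conditional mean at most $Ck^2$ on $\Omega_k$. Markov's inequality gives $\PP(\Omega_k\cap\{U^k\ne Y^k\})\le Ck^{-2}$, and the Borel--Cantelli lemma completes this step.

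\medskip
2. \emph{A bound on $\mathcal D_k$.}
Put $w_k=\lambda^{k^2}+\rho_{J_k}=o(2^{-k/2})$ and
\[
\eta_{k,t}=\eta_t+\ind_{\Omega_k}\big\|g_{\theta^*}^{t,Y^k}-\E(g_{\theta^*}^{t,Y^k}|\mathcal G_k)\big\| .
\]
The observations are $\mathcal G_k$-measurable. So Lemmas \ref{lemvar} and \ref{lemtrue} give
\begin{equation}\label{etak}
\sum_{t\le2^{k+1}}\|\eta_{k,t}\|_2^\nu\le C\sum_{t\le2^{k+1}}\sigma_t^\nu,\qquad\nu=1,2 .
\end{equation}
Apply Lemma \ref{lemsim} with $z=(Z_{t-1},\ldots,Z_1)$, $L=k^2$ and $J=J_k$. By step 1, a.s. for large $k$ and all $t$,
\[
D_{k,t}\le C(\rho_te_k+w_k)+\eta_{k,t}.
\]
On $\Omega_k$, the term $\rho_te_k+w_k$ is bounded by a constant. Hence, with $t$ ranging over $1,\ldots,2^{k+1}$,
\[
\mathcal D_k\le Ce_k\sum_tW_t\rho_t+Cw_k\sum_tW_t+C\sum_tW_t\eta_{k,t}+C\max_tW_t\,\Big(\sum_t\eta_{k,t}^2\Big)^{3/2}.
\]
We treat these terms in turn; all the bounds hold almost surely.
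\begin{itemize}
\item By the ergodic theorem and $\rho_t\to0$, $\sum_tW_t\rho_t=o(2^k)$ and $w_k\sum_tW_t=o(2^{k/2})$.
\item By the Cauchy--Schwarz inequality, (\ref{etak}) and (\ref{sig}), the series $\sum_k\ell_k^{-1}\E\sum_tW_t\eta_{k,t}$ converges. So $\sum_tW_t\eta_{k,t}=o(\ell_k)$.
\item By (\ref{etak}) and (\ref{sig}), $\PP(\sum_t\eta_{k,t}^2>k^4)\le Ck^{-2}$, so $\sum_t\eta_{k,t}^2\le k^4$ for large $k$. Since $W_0\in L^{r/2}$, we have $\max_tW_t=o(2^{2k/r})$. As $r>4$, the last term is $o(2^{k/2})$.
\end{itemize}
We have shown that
\begin{equation}\label{Dk}
\mathcal D_k\le o(2^k)\,e_k+o(\ell_k)\quad a.s.
\end{equation}

\medskip
3. \emph{A bound on $e_{k+1}$.}
Let $\mu^*_n$ be the empirical law of $\zeta_1,\ldots,\zeta_n$, and put
\[
b_k=2^{-k}\|S_{2^k}\|+\mathcal W(\mu^*_{2^k},\mu^*).
\]
The quantity $n\mathcal W(\mu^*_n,\mu^*)$ is the norm in $L^1(\R)$ of the sum of the centered iid functions $x\mapsto\ind_{\{\zeta_t\le x\}}-\PP(\zeta_0\le x)$. Their norms are at most $|\zeta_t|+\E|\zeta_0|$. Since $p>2$,
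\[
\E\,\mathcal W(\mu_n^*,\mu^*)\le\frac1{\sqrt n}\int_\R\sqrt{\PP(\zeta_0\le x)\PP(\zeta_0>x)}\,dx\le\frac C{\sqrt n}.
\]
Together with (T4), (\ref{lil}) and $\E\|S_n\|^2\le Cn$, this gives
\begin{equation}\label{bk}
b_k=\mathcal O(2^{-k}\ell_k)\quad a.s.,\qquad\E b_k\le C2^{-k/2}.
\end{equation}
Let $n=2^{k+1}$, with $k$ large. By Lemma \ref{lemquad} and (\ref{red}),
\[
\|\vartheta_{k+1}-\theta^*\|\le Cn^{-1}(\|S_n\|+\mathcal D_k).
\]
By (\ref{resk}), (\ref{aver}) and $1+|\zeta_t|\le2W_t$,
\[
\mathcal W(\mu_{k+1},\mu^*_n)\le\frac1n\sum_{t\le n}|\zeta_{k,t}-\zeta_t|\le C\|\vartheta_{k+1}-\theta^*\|+\frac Cn\mathcal D_k .
\]
Therefore $e_{k+1}\le Cb_{k+1}+C2^{-k}\mathcal D_k$. Inserting (\ref{Dk}), we obtain, a.s. for large $k$,
\begin{equation}\label{rec}
e_{k+1}\le\tfrac14e_k+Cb_{k+1}+2^{-k}\ell_k .
\end{equation}

\medskip
4. \emph{Conclusion.}
Let $y_k=2^ke_k/\ell_k$. By (\ref{bk}) and (\ref{rec}), $y_{k+1}\le y_k/2+\mathcal O(1)$, so $(y_k)$ is a.s. bounded. Then (\ref{Dk}) gives $\mathcal D_k=o(\ell_k)$, and (\ref{score}) follows from (\ref{red}). By (\ref{truepast}), Lemma \ref{lemquad} also applies with $u^n=Z^-$. Comparing the two sets of expansions and using (\ref{lil}) and (\ref{score}), we get (\ref{equiv}).

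Suppose finally that $\sum_t\sigma_t/\sqrt t<\infty$. Then (\ref{sig}), and hence (\ref{Dk}) and (\ref{rec}), hold with $2^{k/2}$ in place of $\ell_k$. Iterating (\ref{rec}) from the a.s. finite index at which it becomes valid gives
\[
2^{k/2}e_k\le o(1)+C\sum_{l=1}^k2^{-(k-l)}\big(1+2^{l/2}b_l\big)\quad a.s.
\]
By (\ref{bk}), the sum has bounded expectation. So $e_k=\mathcal O_P(2^{-k/2})$ and $\mathcal D_k=o_P(2^{k/2})$, which proves the last assertion. \qed

\paragraph{Proof of Theorem \ref{main}}
Step 1 above shows that Lemma \ref{lemquad} applies to $\widetilde Q_n$. By (\ref{score}) and (\ref{pen}), $\partial\widetilde Q_n(\theta^*)-S_n=o(\sqrt{n\kappa_n})$ a.s. The second part of that lemma gives the result. \qed

\paragraph{Proof of Theorem \ref{zero}}
Lemma \ref{lemquad} applies with $u^n=0$. In view of (\ref{lil}) and (\ref{pen2}), both assertions follow from it once we prove that $T_n-S_n=\mathcal O(R_n)$ a.s. This is trivial if all the $\alpha_j$ vanish, so assume $R_n>0$.

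For $u=0$ we have $D_t\le A_t(Z^-)\le G_t$. The first bound of Lemma \ref{lemscore} therefore gives $\|T_n-S_n\|\le CI_n$, where
\[
I_n=\sum_{t=1}^nW_tA_t(Z^-)=\sum_{j\ge1}\alpha_j\sum_{t=1}^{\min(j,n)}W_t|Z_{t-j}|\le\sum_{j\ge1}\alpha_j\sum_{t=1}^{\min(j,n)}\big(W_t^2+Z_{t-j}^2\big).
\]
By the ergodic theorem in both directions of time, there is an a.s. finite variable $\Xi$ such that $\sum_{t=1}^lW_t^2\le\Xi l$ and $\sum_{i=0}^{l-1}Z_{-i}^2\le\Xi l$ for all $l$. This controls all the terms $W_t^2$, and the terms $Z^2_{t-j}$ with $j\le n$. Hence
\[
I_n\le(2\Xi+\E Z_0^2)R_n+I_n',\qquad I_n'=\sum_{j>n}\alpha_j\Big|\sum_{t=1}^n(Z_{t-j}^2-\E Z_0^2)\Big| .
\]
By Lemma \ref{lemvar}, stationarity and $n\rho_n\le R_n$, we have $\E I'_n\le CR_nn^{1/\beta-1}$. Thus $\sum_kI'_{2^k}/R_{2^k}<\infty$ a.s., and $I_{2^k}=\mathcal O(R_{2^k})$ a.s. Both $I_n$ and $R_n$ are nondecreasing, and $R_{2n}\le2R_n$. It follows that $I_n=\mathcal O(R_n)$ a.s. \qed

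\paragraph{Proof of Proposition \ref{sharp}}
The function $\psi(s)=\E\phi(s(\xi_1-\xi_0))$ is strictly increasing on $(0,\infty)$, with values in $(0,1)$. Take $0<c\le1/2$ with $2c\rho_1<\psi(2)-\psi(1)$. The Lipschitz coefficient of $f_\theta$ at lag $j$ is at most $c(\alpha_j+\alpha_{j+1})\le2c\alpha_j$, and the other components of $g_\theta$ do not depend on the past. So A and S hold. Since $V_\theta=\theta_1$ and $f_\theta-f_{\theta^*}=\theta_2$, so do D, Id and Var.

Let $\bar\phi=\E\phi(X_1-X_0)$. It is positive, because $X_1-X_0$ has a density. As $f^t_{\theta^*}\in[0,c\rho_1]$, we have $|\bar\phi-\psi(\theta_1^*)|\le c\rho_1$. So the two choices of $\theta^*$ give distinct values $\bar\phi_1$ and $\bar\phi_2$.

Let $u=u^n$ and $y_t=X_t-f_{\theta^*}^{t,u}$. Then $q_t^u(\theta)=(y_t-\theta_2)^2/\theta_1^2+\log\theta_1^2$. Since $|y_t-\theta_1^*\xi_t|\le c\rho_t$, the sample means satisfy $\bar y\to0$ and $\overline{y^2}\to(\theta_1^*)^2$ a.s. For large $n$, the two contrasts can therefore be minimized explicitly, and
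\begin{equation}\label{LR}
\mathcal C_n^u(\{1\})-\mathcal C_n^u(\{1,2\})=-n\log\Big(1-\frac{\bar y^2}{\overline{y^2}}\Big)-\kappa_n=(1+o(1))\frac{n\bar y^2}{(\theta_1^*)^2}-\kappa_n .
\end{equation}
In $f^t_{\theta^*}-f^{t,u}_{\theta^*}$ the terms with $j<t$ cancel, and the term $j=t$ is at most $c\alpha_t$ in absolute value. With $w_{n,i}=\sum_{t\le n}\alpha_{t+i}$, this gives
\[
n\bar y=\theta_1^*\sum_{t=1}^n\xi_t+\mathcal O(1)+c\sum_{i\ge1}w_{n,i}\big(\phi(X_{1-i}-X_{-i})-\phi(u_{1-i}-u_{-i})\big).
\]
The weights are nonincreasing in $i$, with $w_{n,1}\le\rho_1$ and $R_n-\rho_1\le\sum_iw_{n,i}\le R_n$. Put $\Sigma_l=\sum_{i\le l}(\phi(X_{1-i}-X_{-i})-\bar\phi)$. By the ergodic theorem, for each $s>0$ there is an a.s. finite $\Xi_s$ such that $|\Sigma_l|\le\Xi_s+sl$ for all $l$. Summation by parts yields
\[
\Big|\sum_{i\ge1}w_{n,i}\big(\phi(X_{1-i}-X_{-i})-\bar\phi\big)\Big|=\Big|\sum_{l\ge1}(w_{n,l}-w_{n,l+1})\Sigma_l\Big|\le\Xi_s\rho_1+sR_n .
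\]
Moreover $R_n\to\infty$, and $\sum_{t\le n}\xi_t=o(R_n)$ a.s. by (T2). We conclude that
\begin{equation}\label{ybar}
n\bar y=cR_n\big(\bar\phi-h_n+o(1)\big)\quad a.s.,\qquad h_n=\frac1{R_n}\sum_{i\ge1}w_{n,i}\,\phi(u^n_{1-i}-u^n_{-i}).
\end{equation}

1. For constant presamples, $h_n=0$. The assertion follows from (\ref{LR}) and (\ref{ybar}), with $\tau=(c\bar\phi/\theta_1^*)^2$.

2. For nonrandom presamples, $h_n$ is nonrandom and does not depend on $\theta^*$. For at least one $i\in\{1,2\}$, we have $|\bar\phi_i-h_n|\ge|\bar\phi_1-\bar\phi_2|/2$ along an infinite subsequence. Under the corresponding $\theta^*$, (\ref{LR}) is a.s. eventually positive along that subsequence. \qed

\paragraph{Proof of Corollary \ref{coro}}
By Theorem \ref{main}, a.s. $\widetilde\theta(\widetilde m)=\widetilde\theta(m^*)$ for large $n$. The almost sure rate follows from Lemma \ref{lemquad}, (\ref{score}) and (\ref{lil}). If $\sum_t\sigma_t/\sqrt t<\infty$, which by (\ref{stechkin}) is the case for nonincreasing $(\alpha_j)$, then Lemma \ref{lemquad} and Proposition \ref{prop} give
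\[
\sqrt n\big(\widetilde\theta(m^*)-\theta^*\big)=-\Pi_{m^*}S_n/\sqrt n+o_P(1).
\]
The limit law follows from (T2) and the Cram\'er--Wold device. \qed

\end{document}
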